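# A Fractal Cost–Backlog Law for SDN Reconfiguration With Renewals

Claude

*Autonomous unpublished manuscript*

***Abstract*— An SDN controller can enforce a reconfiguration budget with a virtual queue, whose backlog measures how far bursts of reconfigurations overshoot the budget. The renewal policy of Destounis *et al.* has excess routing cost $O(1/V)$, where $V$ is a parameter that scales this queue. We determine how far this tradeoff can be improved. We use their autoregressive model without rounding, with bounded i.i.d. integer arrivals, and their class of policies that reconfigure after every demand change. For almost every feasible budget, the least excess cost at mean backlog $B$ is $B^{-1-1/d+o(1)}$, where $d\in(0,1]$ is the dimension of the stationary law of the solver's optimality gap. For fast solvers this law is a Cantor measure, and the exponent can be arbitrarily larger than the Berry–Gallager exponent 2. The same solvers have a dense set of budgets at which the optimum is only $\Theta(1/B)$. At no budget is the decay faster than polynomial. Above a threshold budget, which we bound explicitly, these results hold over all causal policies. Finally, the renewal policy itself has exponent 1 at almost every budget.**

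***Index Terms*— Software defined networking, network optimization, lower bounds, self-similar measures.**

## I. Introduction

An iterative routing solver keeps producing cheaper flow configurations, but installing each of them would destabilize the network. Destounis *et al.* [1] model the solver's optimality gap as an autoregressive process. They minimize the routing surcharge subject to a bound $h$ on the long-run frequency of reconfigurations. Their Renewal Policy (RP) prices reconfigurations through a virtual queue. Their main theorem bounds its excess cost by $O(1/V)$ within the class of policies that reconfigure after every demand change.

A long-run frequency says nothing about bursts. The virtual queue does, since it records how far recent reconfigurations exceed the budget. Increasing $V$ lowers the cost by tolerating larger bursts. The question behind the $O(1/V)$ bound is therefore *how small the excess cost can be when the mean backlog is at most $B$.*

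The classical answers to such questions are $B^{-2}$ for smooth strictly convex costs [2] and exponential decay for piecewise linear costs [3]. Here the actions are binary and the arrivals take finitely many values, so one might expect exponential decay. We show that it never occurs. With bounded arrivals, in the policy class of [1] and at almost every budget, the answer is

$$B^{-1-1/d+o(1)},$$

where $d$ is the dimension of the stationary law of the optimality gap.

The intuition is as follows. To keep the backlog near $B$, the controller must steer its reconfiguration frequency up and down by about $1/B$. The cheapest way to steer is to reverse decisions that are close to break-even. The gap is a geometrically weighted sum of past arrivals, and a fraction of about $z^d$ of the decisions lies within $z$ of break-even. Thus a fraction $1/B$ of the decisions must be reversed, at a loss of about $B^{-1/d}$ each.

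Sections II and III give the model and the results. Section IV shows that the curvature of the optimal cost curve inherits the dimension $d$. Sections V and VI turn curvature into lower and upper bounds.

## II. System Model

### A. Optimality Gap and Surcharge

Following [1], the solver's gap $Q(t)$ and the network's surcharge $S(t)$ satisfy

$$Q(t+1)=(1-\rho)Q(t)+eA(t),\qquad S(t)=\big(S(t-1)+\rho Q(t-1)\big)(1-u(t)).$$

Here $\rho\in(0,1)$, $e>0$, and $u(t)=1$ denotes a reconfiguration.

We assume that the $A(t)$ are i.i.d. with finite support $\mathcal A\subset\{0,1,2,\dots\}$, and that $\alpha=\mathbb P\{A>0\}$ lies in $(0,1)$. Let $a_{\max}=\max\mathcal A$, and let $q_{\min}$ and $q_{\max}$ be the smallest and largest probabilities of a value in $\mathcal A$. Put

$$\beta=1-\alpha,\qquad \gamma=1-\rho,\qquad M=a_{\max}/\rho,\qquad \Lambda=(1+1/\alpha)\gamma/\rho .$$

Choose the unit of cost so that $\rho e=1$. From now on, $e$ denotes only the base of the exponential. With $R(t)=\rho Q(t-1)$ and $\xi(t)=A(t-2)$, the dynamics become

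$$R(t)=\gamma R(t-1)+\xi(t),\qquad S(t)=\big(S(t-1)+R(t)\big)(1-u(t)). \tag{1}$$

We study (1) exactly. The analysis in [1] also rounds gaps below a small $q_\epsilon$ to zero. This changes each $R(t)$ by at most $q_\epsilon$. For the policy class of [1], our bounds on the optimal tradeoff therefore carry over to the rounded model up to an additive $O(q_\epsilon)$.

### B. The Stationary Law of the Gap

The stationary law $\mu$ of $R(t)$ is the law of $\sum_{k\ge0}\gamma^kA(k)$. It is a self-similar measure on $[0,M]$, known for binary arrivals as a Bernoulli convolution. We use two published results about it.

* Feng and Hu [4, Th. 2.8]: there is a constant $d\in[0,1]$, the *dimension* of $\mu$, such that $\mu[x-z,x+z]=z^{d+o(1)}$ as $z\downarrow0$ for $\mu$-almost every $x$.
* Hochman [5, Th. 1.1]: suppose that, for some $c>0$ and all $n$, the sums $\sum_{k<n}\gamma^ka_k$ of distinct words in $\mathcal A^n$ are at least $c^n$ apart. Then, with $H(A)$ the Shannon entropy,

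$$d=\min\Big\{1,\ \frac{H(A)}{\log(1/\gamma)}\Big\}. \tag{2}$$

*Lemma 1:* There are $C,\eta>0$ such that $\mu(I)\le C|I|^\eta$ for every interval $I$. In particular, $\mu$ has no atoms and $d>0$. If $\gamma\le1/(1+a_{\max})$, then one may take $\eta=\log q_{\max}/\log\gamma$, and (2) holds. Formula (2) also holds if $\gamma$ is rational with reduced denominator greater than $a_{\max}$.

*Proof:* See Appendix A. ■

## III. Control Problem Formulation and Results

Let $\Pi$ be the class of causal, possibly randomized policies. Let $\Pi_c\subset\Pi$ consist of those that set $u(t)=1$ whenever $\xi(t)>0$.

There are two natural information patterns. *With look-ahead*, $u(t)$ may depend on $\xi(t+1)$, which the controller of [1] can read from $Q(t)$. *Without look-ahead*, it uses $\xi$ only up to slot $t$, as RP does. We fix either pattern, and all optima refer to that choice.

Write $\bar S=\limsup_T\frac1T\sum_{t<T}\mathbb E S(t)$, and similarly for other processes. A policy is feasible for the budget $h$ if $\bar u\le h$. Every policy in $\Pi_c$ has $\bar u\ge\alpha$, so we take $h\in(\alpha,1)$. Let $F(h)$ be the infimum of $\bar S$ over feasible policies in $\Pi_c$.

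The backlog is defined by

$$U(t+1)=[U(t)+u(t)-h]^+,\qquad U(0)=0. \tag{3}$$

Equivalently, $U(t)$ is the largest amount by which the reconfigurations in a window ending at slot $t-1$ exceed the budget of that window.

*Problem (Minimum Excess Cost Subject to Backlog):* Determine, as $B\to\infty$,

$$\mathcal E(h,B)=\inf\{\bar S-F(h):\ \pi\in\Pi_c,\ \bar u\le h,\ \bar U\le B\}.$$

Below, $c$ and $C$ denote positive constants that may change from line to line. They and the $o(1)$ terms may depend on $\rho$, the arrival law and $h$.

*Theorem 2 (Optimal Tradeoff):* In the model of Section II, the following hold as $B\to\infty$.

1. For every $h\in(\alpha,1)$, we have $cB^{-1-1/\eta}\le\mathcal E(h,B)\le C/B$.
2. For Lebesgue-almost every $h\in(\alpha,1)$,
$$\mathcal E(h,B)=B^{-1-1/d+o(1)}.$$
3. If $|\mathcal A|\gamma<1$, then $\mathcal E(h,B)=\Theta(1/B)$ for a dense set of $h\in(\alpha,1)$.
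4. There is $h_0\in[\alpha,1)$ such that, on $(h_0,1)$, the function $F$ and statements 1–3 are unchanged when $\Pi_c$ is replaced by $\Pi$. Moreover $h_0\le\alpha(1+k_0)$, where $k_0=\min\{k\ge0:M\Lambda\gamma^k<1\}$.

*Theorem 3 (RP Has Exponent One):* Take the pattern without look-ahead, and run RP in the model of Section II with a fixed tolerance $\epsilon$. For almost every $h\in(\alpha,1)$, as $V\to\infty$, the mean virtual queue of RP is $\Theta(V)$ and

$$\bar S^{\mathsf{RP}}-F(h)=V^{-1+o(1)}.$$

Look-ahead can only decrease $F$, so the lower bound in Theorem 3 also holds against that benchmark. Hence a sharper analysis of RP cannot improve the exponent in [1, Th. 6], although a different policy can.

Theorem 2 is proved at the end of Section VI, and Theorem 3 in Appendix F.

## IV. The Optimal Cost Curve

### A. Frames and Plans

Let $t_0<t_1<\cdots$ be the slots with $\xi(t)>0$. Frame $n$ consists of the slots $t_n,\dots,t_{n+1}-1$. Its length $L_n$ satisfies $\mathbb P\{L_n>k\}=\beta^k$. Put $X_n=R(t_n)\in[1,M]$, so that

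$$X_{n+1}=\gamma^{L_n}X_n+\xi(t_{n+1}). \tag{4}$$

This chain has a stationary law $\mu_+$, the law of $\sum_k\gamma^kA(k)$ given $A(0)>0$. Note that $\mu_+\le\mu/\alpha$.

The initial gap is forgotten geometrically and does not affect the optimal long-run averages. We take $t_0=0$ and $X_0\sim\mu_+$, and write $X$ for a variable with law $\mu_+$. Let $\mathcal F_n$ be generated by $X_0$, the policy's random seed, and $\xi$ up to slot $t_n$. Write $\mathbb E_n$ for the conditional expectation given $\mathcal F_n$.

We have $\mathbb E|t_N-N/\alpha|=O(\sqrt N)$. So, for a bounded process, the long-run average per slot is $\alpha$ times the long-run average of its frame totals. This applies to $u$, and in $\Pi_c$ to $S\le M/\rho$.

Given $\mathcal F_n$, a policy in $\Pi_c$ follows a *plan* $\sigma_n$ during frame $n$. For $k\ge1$, a plan specifies the action $\sigma(k,a)\in\{0,1\}$ at position $k$, that is, in slot $t_n+k$, when $\xi(t_n+k+1)=a$. Without look-ahead, $\sigma(k,a)$ does not depend on $a$. Position $k$ is *active* if $\sigma(k,0)=1$. Position 0 is always active.

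Let $m(\sigma)\in[1,1/\alpha]$ be the expected number of reconfigurations in a frame. Since $R(t_n+k)=\gamma^kX_n$ within the frame, the expected total surcharge has the form $X_ns(\sigma)$, with $0\le s(\sigma)\le1/(\alpha\rho)$. For a price $p\ge0$, define

$$J(x,p)=\min_\sigma\{x\,s(\sigma)+p\,m(\sigma)\}=x\,j(p/x),\qquad j(y)=J(1,y). \tag{5}$$

The minimum exists because plans form a compact product space on which $s$ and $m$ are continuous. The function $j$ is concave, and $j'$ denotes its right derivative. A plan that is optimal for $(1,y)$ has $m(\sigma)\ge j'(y)$, with equality if $j$ is differentiable at $y$.

*Lemma 4:* Let position $i$ be active in $\sigma$, let $l>i$ satisfy $\sigma(l,\cdot)\not\equiv0$, and suppose that $p>\Lambda x\gamma^i$. Setting $\sigma(l,\cdot)=0$ lowers $xs(\sigma)+pm(\sigma)$ by at least $q_{\min}\beta^l(p-\Lambda x\gamma^i)$.

*Lemma 5:* There is a countable set $\mathcal Y$, closed in $(0,\infty)$, outside which $j$ is locally affine. Moreover $j'(0+)=1/\alpha$, and for $y>0$,

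$$1\le j'(y)<1/\alpha,\qquad j'(y)\le1+\min\{k\ge0:\Lambda\gamma^k<y\}.$$

*Proof:* Both lemmas are proved in Appendix B. ■

### B. Curvature of the Cost Curve

Let $\kappa_y$ be the downward jump of $j'$ at $y\in\mathcal Y$. Lemma 5 gives $j'(z)=1+\sum_{y>z}\kappa_y$. Define $g(p)=\alpha\,\mathbb EJ(X,p)$. Its derivative is

$$f(p)=\alpha\,\mathbb Ej'(p/X)=\alpha+\nu(p,\infty),\qquad \nu=\alpha\sum_{y\in\mathcal Y}\kappa_y\,\mathrm{Law}(yX). \tag{6}$$

This is the central identity: *the curvature $\nu=-g''$ is a countable sum of rescaled copies of $\mu_+$.* It comes from the scaling in (5), which holds because the solver converges geometrically.

The measure $\nu$ has no atoms and has mass $1-\alpha$. Thus $f$ is continuous and nonincreasing, and goes from 1 to $\alpha$. For $h\in(\alpha,1)$, let $p(h)$ be the least price with $f(p)=h$. Set $h_0=f(1)$. Since $X\le M$, Lemma 5 gives $\alpha\le h_0<1$ and $h_0\le\alpha(1+k_0)$.

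To treat a policy $\pi\in\Pi$, define its *completion* $\pi'\in\Pi_c$ by adding a reconfiguration at every $t_n$ where $\pi$ omits one. Let $O_n\in\{0,1\}$ indicate such an omission. Since $R(t_n)\ge1$,

$$S^\pi(t)\ge S^{\pi'}(t)\ \text{ for all }t,\qquad S^\pi(t_n)\ge S^{\pi'}(t_n)+O_n. \tag{7}$$

*Lemma 6:* For $h\in(\alpha,1)$, we have $F(h)=\max_{p>0}\{g(p)-ph\}$, and $p(h)$ attains the maximum. If $h>h_0$, then $F(h)$ is also the optimum over $\Pi$.

*Proof:* By (5), every policy in $\Pi_c$ has $\bar S+p\bar u\ge g(p)$ for every $p>0$. Now let $p=p(h)$, and use in each frame a plan that is optimal for $(X_n,p)$. Since $\mu_+$ has no atoms, $p/X_n\notin\mathcal Y$ almost surely, and so $m(\sigma_n)=j'(p/X_n)$. This policy has $\bar u=h$ and $\bar S=g(p)-ph$.

If $h>h_0$, then $p<1$. By (7), completion does not increase $S(t)+pu(t)$, so the lower bound extends to $\Pi$. ■

Thus $F$ is convex, with subgradient $-p(h)$ at $h$. Its second difference is

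$$\psi_h(\delta)=F(h+\delta)+F(h-\delta)-2F(h)=\int_0^\delta[p(h-z)-p(h+z)]\,dz. \tag{8}$$

*Proposition 7:* The following hold as $\delta\downarrow0$.

1. For every $h\in(\alpha,1)$, we have $c\delta^{1+1/\eta}\le\psi_h(\delta)\le C\delta$.
2. For almost every $h$, we have $|f(p(h)\pm\delta)-h|=\delta^{d+o(1)}$ for both signs, and $\psi_h(\delta)=\delta^{1+1/d+o(1)}$.
3. If $|\mathcal A|\gamma<1$, then $\psi_h(\delta)\ge c\delta$ for a dense set of $h$.

*Proof:* See Appendix C. ■

## V. A Lower Bound on the Excess Cost

A policy with a small backlog must keep correcting random fluctuations in its spending. Successive frames are dependent, so we first isolate those fluctuations by solving a Poisson equation, a standard device for Markov chains [6].

*Lemma 8:* There is $\Phi<\infty$ such that, for every $p>0$, some function $\phi_p:[1,M]\to[-\Phi,\Phi]$ satisfies

$$\phi_p(x)-\mathbb E\{\phi_p(X_1)\mid X_0=x\}=j'(p/x)-f(p)/\alpha .$$

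*Proof:* Drive two copies of (4) with the same arrivals, one started at $x$ and one stationary. After $k$ steps they differ by at most $M\gamma^k$. By Lemma 1, their probabilities of lying in any given half-line differ by at most $C\gamma^{\eta k}$.

The function $x\mapsto j'(p/x)$ is monotone with values in $[1,1/\alpha]$. Integrating over its superlevel sets gives

$$\big|\mathbb E\{j'(p/X_k)\mid X_0=x\}-f(p)/\alpha\big|\le C\gamma^{\eta k},$$

uniformly in $p$ and $x$. Define $\phi_p(x)$ as the sum over $k\ge0$ of the expression inside the absolute value. ■

Fix $h$ and $p=p(h)$. For a policy, completed if necessary, let $N_n$ be the number of reconfigurations in frame $n$. Define

$$Z_n=N_n-hL_n,\qquad D_n=m(\sigma_n)-j'(p/X_n),$$
$$r_n=X_ns(\sigma_n)+p\,m(\sigma_n)-J(X_n,p)\ge0 .$$

These are the overspending in the frame, the planned deviation from the fixed-price policy, and the loss caused by the choice of plan. Since $X_n\sim\mu_+$ under every policy,

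$$\mathbb EZ_n=\mathbb ED_n,\qquad \mathbb E\{X_ns(\sigma_n)\}=F(h)/\alpha+\mathbb Er_n-p\,\mathbb EZ_n. \tag{9}$$

The backlog $U_n=U(t_n)$ of the original policy is $\mathcal F_n$-measurable and satisfies

$$U_{n+1}=U_n+Z_n-O_n+I_n,\qquad 0\le I_n\le L_n, \tag{10}$$

where $I_n$ is the budget lost at the boundary $U=0$.

*Proposition 9 (Lower Bound):* Let $h\in(\alpha,1)$. Consider a policy in $\Pi_c$, or in $\Pi$ if $h>h_0$. Let $(U_n)$ be any $(\mathcal F_n)$-adapted sequence that satisfies (10) and has $U_0$ constant. Suppose that, for some constant $b$,

$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb E|U_n-b|\le B.$$

If $B\ge C$, then $\bar S-F(h)\ge\psi_h(c/B)$. The constants do not depend on the policy, $U_0$ or $b$.

*Proof:* See Appendix D. ■

## VI. Two-Price Policy (TPP)

To match the bound, we push the backlog toward a target $b$ from both sides, as in the buffer-partitioning policy of Berry and Gallager [2]. Each price is held for a block of frames, which makes the dependence between frames harmless.

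> **Two-Price Policy (TPP)**
>
> **Parameters.** Choose $\delta>0$ and $b\ge0$. Set $p_+=p(h-\delta)$, $p_-=p(h+\delta)$ and $K=\lceil\delta^{-2}\rceil$.
>
> **Step 1: Price selection.** At the start of each block of $K$ frames, read the backlog (3). Select $p_+$ if it is at least $b$, and $p_-$ otherwise.
>
> **Step 2: Plans.** In each frame $n$ of the block, follow a plan that attains (5) for $X_n$ and the selected price.

*Proposition 10 (Upper Bound):* For all sufficiently small $\delta$ and all $b\ge0$, TPP is feasible and

$$\bar U\le C(b+1/\delta),\qquad \bar S-F(h)\le\psi_h(\delta)+C\delta e^{-c\delta b}.$$

*Proof:* See Appendix E. ■

*Proof of Theorem 2:* Suppose that $\bar U\le B$. On the event $t_N\le2N/\alpha$, we have $\sum_{n<N}U(t_n)\le\sum_{t<2N/\alpha}U(t)$. On the complement, the left side is at most $Nt_N$, and this contributes $o(1)$ to its expectation. Proposition 9 therefore applies with $b=0$ and with $2B/\alpha$ in place of $B$. It gives

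$$\mathcal E(h,B)\ge\psi_h(c/B).$$

Next apply Proposition 10 twice: with $b=0$ and $\delta=C/B$, and with $b=cB$ and $\delta=(\log B)^2/B$. For suitable constants and large $B$, both choices give $\bar U\le B$. Hence

$$\mathcal E(h,B)\le\min\Big\{\frac CB,\ \psi_h\Big(\frac{(\log B)^2}{B}\Big)+e^{-c(\log B)^2}\Big\}.$$

Proposition 7 now gives statements 1–3. For $h>h_0$, Lemma 6 and Proposition 9 cover all of $\Pi$, and TPP belongs to $\Pi$. This gives statement 4. ■

## VII. Numerical Examples

The measurements in [1] place a column generation solver on GEANT between $\gamma=1/9$ and $\gamma=1/2$. Table I evaluates our formulas over this range when $A$ is uniform on $\{0,1\}$. For $\gamma\le1/2$, Lemma 1 gives $1+1/d=1+\log_2(1/\gamma)$.

TABLE I
Decay Exponent of the Excess Cost at Almost Every Budget

| $\gamma$ | $d$ | Optimal exponent | Exponent of RP |
|---|---|---|---|
| 1/2 | 1 | 2 | 1 |
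| 1/3 | 0.631 | 2.585 | 1 |
| 1/4 | 0.5 | 3 | 1 |
| 1/9 | 0.315 | 4.170 | 1 |

In these examples $\eta=d$, so the lower bound $cB^{-1-1/d}$ holds at every budget in $(1/2,1)$. For $\gamma\le1/5$ we have $M\Lambda=3\gamma/\rho^2<1$, and hence $h_0=1/2$. Theorem 2 then covers all causal policies on this whole interval.

## VIII. Related Work

The model, the class $\Pi_c$ and the priced problem within a frame come from [1], which builds on Neely's renewal optimization [7]. The guarantee in [1] is an upper bound only.

Berry and Gallager [2] proved the square-root law for power and delay, which corresponds to exponent 2. The idea that a small queue forces deviations of order $1/B$, paid for through curvature, is theirs. Neely [3] attained that law up to a logarithm for multiuser downlinks, and obtained logarithmic delay for piecewise linear costs. Huang and Neely [8] showed that backlogs concentrate near $V$ times a Lagrange multiplier, an idea we use in Appendix F. Vineeth and Mukherji [9] related the tradeoff in a controlled M/M/1 queue to the local shape of a given cost function. Propositions 9 and 10 adapt this line of argument to a controlled autoregressive system whose cost curve need not be smooth.

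In finite-horizon resource allocation, Besbes, Kanoria and Kumar [10] and Zhang [11] obtain a range of regret exponents from assumptions on the mass of an i.i.d. reward distribution near critical values. In our problem the input takes finitely many values, and the solver's dynamics create the singular law. The resulting exponent governs almost every budget.

The dimension theory that we use is due to Feng and Hu [4] and Hochman [5]. A recent preprint [12] gives an entropy-rate formula for $d$ without any separation condition. Our proofs do not rely on it.

## IX. Conclusion and Perspectives

For bounded arrivals and the renewal class of [1], the best decay exponent of excess cost in mean backlog is $1+1/d$ at almost every budget, while RP has exponent 1. For fast solvers, exponent 1 is nevertheless optimal on a dense set of budgets. Any guarantee meant to hold at every budget is then limited to $O(1/B)$.

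Two questions remain open. We have not determined the exponent for unrestricted causal policies when $h\le h_0$. Also, TPP uses the whole arrival law to compute its prices, whereas RP uses only $\alpha$. It would be useful to reach the optimal exponent with equally little statistical knowledge.

## Appendix A: Proof of Lemma 1

Suppose first that $\gamma\le1/(1+a_{\max})$, that is, $a_{\max}\gamma\le1-\gamma$. If two words of length $n$ first differ at index $i$, their sums differ by at least

$$\gamma^i-a_{\max}\sum_{k=i+1}^{n-1}\gamma^k\ \ge\ \gamma^i-(1-\gamma)\sum_{k=i}^{n-2}\gamma^k=\gamma^{n-1}.$$

Hence (2) holds. The rest of the series lies in $[0,M\gamma^n]$. So an interval of length $\gamma^n$ is compatible with at most $M+2$ words, and has mass at most $(M+2)q_{\max}^n$. This gives the stated $\eta$.

For general $\gamma$, choose $k$ with $\gamma^k\le1/(1+a_{\max})$. Condition on the terms whose indices are not multiples of $k$, and apply the previous interval bound with $\gamma^k$ in place of $\gamma$.

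Finally, let $\gamma$ have reduced denominator $v>a_{\max}$. The difference of two word sums is a nonzero integer polynomial in $\gamma$, with coefficients of absolute value at most $a_{\max}$. By the rational root theorem it does not vanish at $\gamma$. Its absolute value is therefore at least $v^{-(n-1)}$, and (2) follows.

## Appendix B: Proofs of Lemmas 4 and 5

*Lemma 4.* The event that $\sigma$ reconfigures at position $l$ has probability at least $q_{\min}\beta^l$. Outside this event nothing changes. On it, the plan has also reconfigured at position $i$, so the surcharge cleared at $l$ is at most $x\gamma^{i+1}/\rho$.

The deletion saves $p$. It adds at most $x\gamma^{i+1}/\rho$ to the surcharge in each slot from position $l$ to the end of the frame. The conditional expected number of these slots is at most $1+1/\alpha$. So the conditional saving is at least $p-\Lambda x\gamma^i$.

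*Lemma 5.* Let $\sigma$ be optimal for $(1,y)$, and let $k\ge0$ be least with $\Lambda\gamma^k<y$. By Lemma 4, no reconfiguration follows an active position $i\ge k$. A reconfiguration that is not in the last slot of its frame takes place at an active position. Thus each frame has at most $k+1$ reconfigurations. This gives $j'(y)\le m(\sigma)\le k+1$ and, since frame lengths are unbounded, $m(\sigma)<1/\alpha$. Also $j'\ge1$, because $m\ge1$ for all plans.

If $y<\gamma^l$, an optimal plan reconfigures at every position up to $l$. Indeed, each such reconfiguration removes a surcharge of at least $\gamma^l$ and increases no later surcharge. Letting $l\to\infty$ gives $j'(0+)=1/\alpha$.

We next show that an optimal $\sigma(l,\cdot)$ is eventually constant in $l$. If some position $i\ge k$ is active, then $\sigma$ is eventually zero. Otherwise $\sigma(l,0)=0$ for all $l\ge k$, which settles the pattern without look-ahead. With look-ahead, an observation $a>0$ means that position $l$ is the last of its frame. Optimality then forces $\sigma(l,a)=1$ when the pending surcharge exceeds $y$, and $\sigma(l,a)=0$ when it is below $y$. The pending surcharge is strictly increasing for $l\ge k$, so the claim follows.

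There are countably many eventually constant plans. In particular, optimal plans can be selected measurably. Each such plan is optimal on a closed interval of prices, possibly empty or a single point, and these intervals cover $(0,\infty)$. Let $\mathcal Y$ be the complement of the union of their interiors. It is closed in $(0,\infty)$, and it is countable because it consists of endpoints. Outside $\mathcal Y$, the function $j$ is locally affine.

## Appendix C: Proof of Proposition 7

*Statement 1.* The upper bound follows from (8). Fix $p_0>0$ and an interval $I\subset[p_0,\infty)$. Only terms with $y\ge p_0/M$ contribute to $\nu(I)$ in (6). Lemma 1 therefore gives $\nu(I)\le C(M|I|/p_0)^\eta$. For small $z$, it follows that

$$2z=\nu[p(h+z),p(h-z)]\le C\,[p(h-z)-p(h+z)]^\eta .$$

Now integrate in (8).

*Statement 2.* We use the differentiation theorem [13, Th. 2.12]. If $\nu_1\ll\nu_2$ are finite Borel measures on $\mathbb R$, then $\nu_1[x-z,x+z]/\nu_2[x-z,x+z]$ has a limit in $(0,\infty)$ as $z\downarrow0$, for $\nu_1$-almost every $x$.

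Apply this first to $\mu_+\ll\mu$, and then to $\mathrm{Law}(yX)\ll\nu$ for each of the countably many $y$ with $\kappa_y>0$. Together with [4], it gives

$$\nu[p-z,p+z]=z^{d+o(1)}\quad\text{for $\nu$-almost every }p. \tag{11}$$

We need this estimate on each side of $p$. Let $I$ be a dyadic interval of length $2^{-k}$, and let $I^*$ be the concentric interval three times as long. The set

$$\{p\in I:\ \nu[p,\sup I]\le k^{-2}\nu(I^*)\}$$

has mass at most $k^{-2}\nu(I^*)$. The sum of these masses over $I$ is at most $3k^{-2}$. By the Borel–Cantelli lemma, for $\nu$-almost every $p$ and all large $k$,

$$\nu[p,p+2^{-k}]\ge k^{-2}\,\nu[p-2^{-k},p+2^{-k}].$$

The same argument applies on the left. With (11) and monotonicity in $z$, we obtain $|f(p\pm z)-f(p)|=z^{d+o(1)}$ for $\nu$-almost every $p$.

By (6), the map $h\mapsto p(h)$ sends Lebesgue measure on $(\alpha,1)$ to $\nu$. This proves the first assertion. Inverting the monotone function $f$ gives $|p(h\pm z)-p(h)|=z^{1/d+o(1)}$, and (8) gives the second.

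*Statement 3.* For each $n$, the support of $\mu$ is covered by $|\mathcal A|^n$ intervals of length $M\gamma^n$. Hence $\operatorname{supp}\mu_+$ is a compact Lebesgue-null subset of $[1,M]$. By Lemma 5, the product set $\mathcal Y\cdot\operatorname{supp}\mu_+$ is null and closed in $(0,\infty)$. It carries $\nu$.

The preimage under $f$ of any open subinterval of $(\alpha,1)$ is open and nonempty. It therefore contains an interval $I$ of positive length with $\nu(I)=0$. On $I$, the function $f$ equals a constant $h$ in the chosen subinterval. For this $h$, the integrand in (8) is at least $|I|$.

## Appendix D: Proof of Proposition 9

*Step 1: Accounting.* Choose a sequence of horizons $N$ along which $\mathbb E|U_N-b|$ is bounded. Pass to a subsequence along which the averages over $n<N$ of all the bounded expectations below converge. Denote their limits by $\langle\cdot\rangle$.

By (9) and (10), $\langle D\rangle=\langle Z\rangle=\langle O\rangle-\langle I\rangle$. Writing $D^\pm$ for the positive and negative parts of $D$, we may define

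$$\Delta=\langle D^-+O\rangle=\langle D^++I\rangle .$$

By (7) and (9),

$$\bar S-F(h)\ge\alpha\,\langle r+pI+(1-p)O\rangle. \tag{12}$$

All three terms are nonnegative, because either $O\equiv0$ or $p<1$.

*Step 2: A plan with small loss leaves fluctuations.* With $\phi=\phi_p$, put

$$\zeta_n=Z_n+\phi(X_{n+1})-\phi(X_n)-D_n .$$

Lemma 8 gives $\mathbb E_n\zeta_n=0$. Choose an integer $k\ge0$ with $\Lambda M\gamma^k\le p/2$, and an integer $\ell$ with $h\ell\ge k+3+2\Phi$. Set $r_*=p\,q_{\min}\beta^\ell/2$ and $v=\alpha\beta^{\ell-1}$.

Suppose that $r_n<r_*$. By Lemma 4, no active position $i\ge k$ of $\sigma_n$ is followed by a reconfiguration at a position $l\le\ell$. Hence $Z_n\le k+1-h\ell$ on $\{L_n=\ell\}$, whereas $Z_n=1-h>0$ on $\{L_n=1\}$.

Given $\mathcal F_n$, every value of $\zeta_n$ on the second event thus exceeds every value on the first by at least 2. So $|\zeta_n|\ge1$ throughout one of the two events, and

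$$\mathbb P\{|\zeta_n|\ge1\mid\mathcal F_n\}\ge v\quad\text{whenever }r_n<r_*. \tag{13}$$

If $\langle r\rangle\ge r_*/4$, then (12) gives an excess cost of at least $\alpha r_*/4$, which proves the proposition for large $B$. Assume from now on that $\langle r\rangle<r_*/4$.

*Step 3: Fluctuations force steering.* Let $W_n=U_n-b+\phi(X_n)$, so that

$$W_{n+1}=W_n+\zeta_n+D_n+I_n-O_n .$$

The function $\chi(w)=\sqrt{B^2+w^2}$ is convex and 1-Lipschitz. It satisfies $\chi''\ge1/(226B)$ on $[-6B,6B]$.

Take $B\ge\max\{1,\Phi\}$, and let $E_n=\{|U_n-b|\le4B,\ r_n<r_*\}$, an event in $\mathcal F_n$. On $E_n$ we have $|W_n|\le5B$. If also $|\zeta_n|\ge1$, then

$$\chi(W_n+\zeta_n)-\chi(W_n)-\chi'(W_n)\zeta_n\ge\frac1{452B}.$$

The left side is nonnegative in every case. Using (13) and the Lipschitz property,

$$\mathbb E\chi(W_{n+1})\ge\mathbb E\chi(W_n)+\frac{v\,\mathbb P(E_n)}{452B}-\mathbb E\{|D_n|+I_n+O_n\}.$$

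By Markov's inequality, the limiting average of $\mathbb P(E_n)$ is at least $1/2$. Summing over $n<N$ and dividing by $N$ yields $2\Delta\ge v/(904B)$. Thus

$$\alpha\Delta\ge\delta,\qquad\text{where }\ \delta=\frac{\alpha v}{1808B}.$$

*Step 4: Steering costs curvature.* Put $p_\pm=p(h\mp\delta)$. For large $B$ these prices are defined, and $p_+<1$ if $h>h_0$. By concavity,

$$G_\pm(x)=J(x,p)+(p_\pm-p)j'(p/x)-J(x,p_\pm)\ge0 .$$

The inequality $X_ns(\sigma_n)+p_\pm m(\sigma_n)\ge J(X_n,p_\pm)$ can be written as $r_n\ge-(p_\pm-p)D_n-G_\pm(X_n)$. Use the upper sign when $D_n<0$ and the lower sign otherwise. This gives

$$r_n+pI_n+(1-p)O_n\ge(p_+-p)(D_n^-+O_n)+(p-p_-)(D_n^++I_n)-G_+(X_n)-G_-(X_n).$$

By Lemma 6, $\alpha\,\mathbb EG_\pm(X)=F(h)-F(h\mp\delta)\pm p_\pm\delta$. Substituting in (12),

$$\bar S-F(h)\ge(p_+-p_-)(\alpha\Delta-\delta)+\psi_h(\delta)\ge\psi_h(\delta).$$

## Appendix E: Proof of Proposition 10

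*Step 1: One block.* Condition on the history at the start of a block that uses the price $p_\pm$. Almost surely $m(\sigma_n)=j'(p_\pm/X_n)$ in its frames. By Lemma 8,

$$Z_n=\mp\delta/\alpha+\zeta_n+\phi_{p_\pm}(X_n)-\phi_{p_\pm}(X_{n+1}),$$

where $\mathbb E_n\zeta_n=0$ and $|\zeta_n|\le L_n+C$. Since $L_n$ is geometric, there are $\lambda_0,C_0>0$, independent of $\delta$, such that $\mathbb Ee^{\lambda_0L_n}<\infty$ and $\mathbb E_ne^{\lambda\zeta_n}\le e^{C_0\lambda^2}$ for $|\lambda|\le\lambda_0$.

Put $\theta=\delta/(2\alpha C_0)$. Let $Y$ be the sum of $u(t)-h$ over the block, and let $Y^*$ be the largest absolute value of its partial sums. For small $\delta$,

$$\mathbb Ee^{\pm\theta Y}\le\exp\Big(-\frac{K\delta^2}{4\alpha^2C_0}+2\theta\Phi\Big)\le a<1, \tag{14}$$

where $a$ does not depend on $\delta$.

Let $\Sigma^*$ be the largest absolute partial sum of the $\zeta_n$ in the block. Then

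$$Y^*\le K\delta/\alpha+2\Phi+\Sigma^*+\max_nL_n .$$

Doob's $L^2$ inequality, applied to the submartingales $\exp(\pm2\theta\sum\zeta_n)$, gives $\mathbb Ee^{4\theta\Sigma^*}\le8e^{16C_0\theta^2K}\le C$. Jensen's inequality gives $\mathbb Ee^{4\theta\max L_n}\le(K\,\mathbb Ee^{\lambda_0L_n})^{4\theta/\lambda_0}\le C$. By the Cauchy–Schwarz inequality,

$$\mathbb Ee^{2\theta Y^*}\le C. \tag{15}$$

*Step 2: Backlog.* Let $w$ and $w'$ be the backlogs at the start and end of the block. Let $Y_{\min}\le0$ be the least partial sum, including the empty one. Then (3) gives $w'=\max\{w+Y,\ Y-Y_{\min}\}$, and the second entry is at most $2Y^*$.

If $w\ge b$, then $w'-b\le\max\{|w-b|+Y,\ 2Y^*\}$ and $b-w'\le Y^*$. If $w<b$, then $b-w'\le|w-b|-Y$ and $w'-b\le2Y^*$. In both cases, with the sign of the selected price,

$$e^{\theta|w'-b|}\le e^{\theta|w-b|}e^{\pm\theta Y}+e^{2\theta Y^*}.$$

By (14) and (15), the backlogs $w_i$ at the starts of successive blocks satisfy

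$$\limsup_{i\to\infty}\mathbb Ee^{\theta|w_i-b|}\le C/(1-a). \tag{16}$$

Within a block, the backlog is at most $w+2Y^*$. Hence $\limsup_n\mathbb EU_n\le b+C/\delta$. The policy is feasible because $\sum_{n<N}Z_n\le U_N$. Furthermore,

$$\sum_{t<N}U(t)\le\sum_{n<N}L_n(U_n+L_n),$$

and $L_n$ is independent of $U_n$. This gives $\bar U\le C(b+1/\delta)$.

*Step 3: Cost.* The budget lost in a block is

$$w'-w-Y\le(Y^*-w)^+\le\theta^{-1}e^{\theta Y^*}e^{-\theta b}e^{\theta|w-b|}.$$

By (15) and (16), the long-run mean of $I_n$ is at most $Ce^{-\theta b}/(\theta K)\le C\delta e^{-\theta b}$.

Let $r^\pm(x)\ge0$ be the loss, measured at price $p$, of the plan selected for $(x,p_\pm)$. The proof of Lemma 6 gives

$$\alpha\,\mathbb Er^\pm(X)=F(h\mp\delta)-F(h)\mp p\delta .$$

Since $r_n\le r^+(X_n)+r^-(X_n)$, we have $\alpha\,\mathbb Er_n\le\psi_h(\delta)$. Finally, (10) gives $-\sum_{n<N}Z_n\le\sum_{n<N}I_n$. Summing (9) over $n$ proves the cost bound.

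## Appendix F: Proof of Theorem 3

Fix a budget $h$ for which statement 2 of Proposition 7 holds, and let $p=p(h)$. In this appendix $U_n$ is RP's own queue, $U_{n+1}=[U_n+Z_n]^+$. It satisfies (10) with $O_n=0$. Put $P_n=U_n/V$. By the definition of RP [1, Sec. IV],

$$X_ns(\sigma_n)+P_nm(\sigma_n)\le J(X_n,P_n)+\epsilon/V. \tag{17}$$

*Step 1: Decoupling the price from the gap.* For $P\ge0$, define

$$\Gamma(x,P)=J(x,P)-J(x,p)-(P-p)h/\alpha,\qquad \Psi(P)=-\alpha\,\mathbb E\Gamma(X,P).$$

Then $\Psi(P)=g(p)+(P-p)h-g(P)$. This function is convex, nonnegative and zero at $p$. Proposition 7 gives $\Psi(p\pm z)=z^{1+d+o(1)}$.

The function $\Gamma$ is Lipschitz in both arguments, because $s$ and $m$ are bounded. Let $k=\lceil\log V/\log(1/\gamma)\rceil$. We have $\mathbb E|P_n-P_{n-k}|\le k/(\alpha V)$. Given $\mathcal F_{n-k}$, the coupling in Lemma 8 places $X_n$ within $M\gamma^k\le M/V$ of a variable with law $\mu_+$. Hence, for $n\ge k$,

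$$\mathbb E\Gamma(X_n,P_n)\le-\frac1\alpha\mathbb E\Psi(P_{n-k})+\frac{C\log V}V. \tag{18}$$

*Step 2: Upper bound on the cost.* The queue recursion gives $-2U_nZ_n\le U_n^2-U_{n+1}^2+Z_n^2$. Also $\mathbb E_nZ_n=m(\sigma_n)-h/\alpha$. Together with (17), these yield

$$\mathbb E\{X_ns(\sigma_n)\}\le\frac{F(h)}\alpha+\mathbb E\Gamma(X_n,P_n)+\frac{\mathbb E\{U_n^2-U_{n+1}^2\}+C}{2V}.$$

Summing over $n$ and using (18) gives $\bar S^{\mathsf{RP}}-F(h)\le C(\log V)/V$.

*Step 3: Concentration of the queue.* Subtracting $X_ns(\sigma_n)+pm(\sigma_n)\ge J(X_n,p)$ from (17) gives

$$(U_n-Vp)\,\mathbb E_nZ_n\le V\Gamma(X_n,P_n)+\epsilon .$$

Projection onto $[0,\infty)$ does not increase the distance to $Vp$. Therefore

$$\mathbb E(U_{n+1}-Vp)^2\le\mathbb E(U_n-Vp)^2+2V\,\mathbb E\Gamma(X_n,P_n)+C .$$

Summing and using (18), we find that the long-run mean of $\Psi(P_n)$ is at most $C(\log V)/V$.

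By convexity, for small $z>0$ and all $P\ge0$,

$$|P-p|\le z+\frac{z\,\Psi(P)}{\min\{\Psi(p-z),\Psi(p+z)\}}.$$

Fix a small $\tau>0$ and take $z=V^{-1/(1+d)+\tau}$. For large $V$, the denominator exceeds $C(\log V)/V$. Hence

$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb E|U_n-Vp|\le2V^{d/(1+d)+\tau}.$$

In particular, the mean queue is $(p+o(1))V$.

*Step 4: Lower bound on the cost.* Apply Proposition 9 with $b=Vp$ and $B=2V^{d/(1+d)+\tau}$. With Proposition 7, it gives

$$\bar S^{\mathsf{RP}}-F(h)\ge V^{-1-\tau(1+1/d)+o(1)}.$$

Since $\tau$ can be arbitrarily small, the theorem follows.
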